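# Maximum likelihood for normal mixtures can lose to the empirical distribution: a failure of the root-n rate in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic-risk model selection treats the risk of the empirical distribution, which is of order $1/n$, as the largest possible cost of parameter estimation. We show that there is no such ceiling for normal location mixtures with identity covariance, in any fixed dimension $D\ge3$. Let the mixing distribution be uniform on a sphere of radius between 1 and 2. In probability, the Gaussian-kernel quadratic loss of the nonparametric maximum likelihood fit is at most $(\log n)^{D-2+o(1)}/n$. This order is attained along a subsequence for each radius, and at every sample size for a suitable radius. When $D\ge4$, the loss is of larger order than $1/n$ for each radius along the whole sequence. The lower bounds also hold for the squared Kolmogorov distance and for the squared error of a single quartic moment. They extend to correctly specified finite mixtures with $O((\log n)^D)$ components. The cause is that likelihood fits high-frequency noise by moving components off the sphere, which biases low-order moments.

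## 1. Introduction

This article concerns the price of fitting a correct model. Let $\phi$ be the standard normal density on $\mathbb R^D$. For a probability measure $G$, let $M_G$ be the mixture with density $f_G(x)=\int\phi(x-\theta)\,dG(\theta)$. The mixtures with at most $k$ components form the model $\mathcal M_k$.

Given a sample $X_1,\dots,X_n$ from $F$, a nonparametric maximum likelihood estimator (NPMLE) is any $\hat G$ that maximizes $\sum_i\log f_G(X_i)$ over all $G$ (Kiefer and Wolfowitz, 1956). There is always one with at most $n$ atoms (Lindsay, 1983), so the NPMLE is where the sequence of fits in $\mathcal M_1\subset\mathcal M_2\subset\cdots$ ends. We write $\hat M$ for the fitted distribution, $\hat f$ for its density and $F_n$ for the empirical distribution.

### 1.1. The empirical distribution as a benchmark

Ray and Lindsay (2008) assess a fitted mixture by the quadratic distance of Lindsay *et al.* (2008),
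$$
d_K(F,M)=\iint K(x,y)\,d(F-M)(x)\,d(F-M)(y),\qquad K(x,y)=e^{-|x-y|^2/(2h^2)} .
$$
The risk of $F_n$ is $\{1-EK(X_1,X_2)\}/n\le1/n$. They regard this as the greatest cost that parameter estimation can incur, and attribute any larger risk to lack of fit. For a fixed regular model this is asymptotically right, because the fitted distribution behaves like a projection of $F_n$. The question is whether it remains right, even up to a constant, for mixtures with arbitrarily many components.

Earlier work points towards a positive answer. The monotone density estimator has a distribution function asymptotically equivalent to $F_n$ under curvature conditions (Kiefer and Wolfowitz, 1976). For Poisson and power series mixtures, the fitted probabilities have the same limit law as the observed frequencies, under conditions on the mixing distribution (Lambert and Tierney, 1984; Böhning and Patilea, 2005). Van de Geer (1997) gave general sufficient conditions for asymptotic normality of linear functionals. Han *et al.* (2023) and Lim and Han (2024) obtained nearly root-$n$ rates for Poisson mixtures in a smoothed transport distance.

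For normal mixtures with compactly supported $G$, Saha and Guntuboyina (2020) bounded the squared Hellinger risk, and hence the quadratic risk, by $C(\log n)^{D+1}/n$. Wang and Li (2026) have since sharpened the Hellinger theory. Zhang and Volgushev (2026) removed all logarithms when $G$ is a fixed finite distribution and the means are confined to a bounded set; see also Han *et al.* (2026).

The logarithms in a Hellinger bound count fitted directions, most of them of high frequency. One would expect a very smooth kernel not to see them. We show that it sees nearly all of them: the worst-case exponent of $\log n$ in the quadratic risk is at least $D-2$.

### 1.2. Why does the benchmark fail?

The following heuristic is made rigorous in Section 4. Suppose that the true means lie on a sphere. Likelihood can move the fitted means radially by about $n^{-1/4}$, the usual scale in an overfitted mixture (Chen, 1995). If the mean squared displacement is $sn^{-1/2}$, the resulting error in the radial moments costs about $s^2$ units of log-likelihood.

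In return, a displacement that oscillates around the sphere can fit noise. The highest harmonic degree within reach is $\ell\asymp\log n/\log\log n$, and there are about $\ell^{D-2}$ harmonics of that degree. Likelihood will pay up to $s^2\asymp\ell^{D-2}$ to fit them. The gain lies at high frequencies, which the kernel ignores, while the cost lies at low frequencies, which it measures.

### 1.3. Description of paper

Section 2 states the main theorem. Section 3 decomposes the likelihood gradient into spherical harmonics, and Section 4 proves the theorem. Section 5 applies it to the choice of the number of components. Section 6 concludes, and the Appendix contains the supporting proofs.

## 2. Quadratic loss of the fitted mixture

Fix $D\ge2$ and $h>0$, and let $\sigma$ be the uniform probability measure on the unit sphere. Unless stated otherwise, $F$ is the law of $a\omega+Z$, where $\omega\sim\sigma$ and $Z\sim N(0,I)$ are independent. Its density is $f$. The radius $a\in[1,2]$ may depend on $n$, and all constants are uniform in $a$.

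We write $Fg=\int g\,dF$. The quartic
$$
p(x)=|x|^4-2(D+2+a^2)|x|^2+D(D+2)+2a^2D+a^4
$$
satisfies $Ep(\theta+Z)=(|\theta|^2-a^2)^2$, so $Fp=0$.

The notation $A_n\preceq B_n$ means that $\Pr\{A_n\le(\log n)^\varepsilon B_n\}\to1$ for every $\varepsilon>0$. The lower bound depends on the distance from $n$ to a sequence of critical sample sizes. That distance is measured by a deterministic number $\gamma_n(a)\ge0$, defined in (5).

**Theorem 1.** *Let $\hat M$ be the mixture fitted by any NPMLE.*

*(a) If $D\ge2$, then*
$$
n\,d_K(F,\hat M)\preceq(\log n)^{D-2},\qquad n(\hat Mp-Fp)^2\preceq(\log n)^{D-2}.
$$

*(b) Let $D\ge3$. Let $\mathcal E_n$ be $d_K(F,\hat M)$, or $(\hat Mp-Fp)^2$, or the squared supremum distance between the distribution functions of $\hat M$ and $F$. Then*
$$
(\log n)^{D-2-\gamma_n(a)}\preceq1+n\,\mathcal E_n .
$$

*(c) Uniformly in $a$, $\gamma_n(a)\le1+o(1)$. For fixed $a$ and $0<t<1$, the set $\{n:\gamma_n(a)\le t\}$ has logarithmic density $t$. In particular $\liminf_n\gamma_n(a)=0$. For every large $n$ there is an $a\in[1,2]$ with $\gamma_n(a)=0$.*

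Thus, for $D\ge3$, along any sequence with $\gamma_n(a)\to0$,
$$
d_K(F,\hat M)=\frac{(\log n)^{D-2+o_p(1)}}{n}.
$$

**Example 1.** Take the unit sphere. If $D\ge4$, the ratio of the loss of $\hat M$ to the risk of $F_n$ tends to infinity in probability, at least as fast as $(\log n)^{D-3-o(1)}$. If $D=3$, then for each $0<t<1$ the ratio is at least $(\log n)^{1-t-o(1)}$ in probability along a set of sample sizes of logarithmic density $t$. In both cases the NPMLE fails to be root-$n$ consistent for the moment $Fp$, although $F$ is fixed and the model is correct.

## 3. Decomposition of the likelihood gradient

Norms and inner products of functions are those of $L^2(F)$. The symbol $\Lambda$ denotes a fixed power of $\log n$ that may change from line to line. Bounds on random quantities hold with probability tending to 1. We use polar coordinates $\theta=\rho\omega$ and $x=r\xi$, with an arbitrary direction at the origin, and put
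$$
L=\lceil5\log n/\log\log n\rceil,\qquad R=\log\log n,\qquad N=(\log n)^{D-2}.
$$

### 3.1. The gradient function and its linearization

Let $\psi_\theta=\phi(\cdot-\theta)/f$, so that $\langle g,\psi_\theta\rangle=Eg(\theta+Z)$. Define three linear functionals:
$$
W=F_n-F,\qquad \delta=\hat M-F,\qquad \lambda g=F_n(gf/\hat f)-Fg .
$$
By Lindsay's (1983) characterization of the NPMLE,
$$
u(\theta):=-\lambda\psi_\theta=1-\frac1n\sum_i\frac{\phi(X_i-\theta)}{\hat f(X_i)}\ \ge0,\qquad u=0\ \text{ on the support of }\hat G. \tag{1}
$$
Support points are minima of $u$, and hence weighted averages of the data. Put
$$
u_0(\omega)=u(a\omega),\qquad u_1(\omega)=\partial_\rho u(\rho\omega)\big|_{\rho=a},\qquad U=\int u_0\,d\sigma .
$$
The displacement of the fit from the sphere is described by
$$
d\mu=(\rho-a)^2\,d\hat G,\qquad s=\sqrt n\int d\mu .
$$

Call a family of functions, possibly depending on $n$, *tame* if for each $\varepsilon>0$ there is a $C_\varepsilon$ such that its members satisfy $|g(x)|+|\nabla g(x)|\le C_\varepsilon n^\varepsilon e^{\varepsilon|x|^2}$. Let
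$$
w(\rho)=\sum_{k=0}^L\frac{(0.45\rho^2)^k}{k!}.
$$

**Proposition 3.1.** *There is a $c\in(0,1/4)$ such that the following hold with probability tending to 1.*

*(i) $\hat G$ is supported in $\{\rho\le3\sqrt{\log n}\}$, and $U\le\Lambda/n$.*

*(ii) Uniformly over any tame family,*
$$
|\delta g|\le\Lambda n^{-1/2}\|g\|+n^{-3/4},\qquad \lambda g=Wg-\delta g+O(n^{-1/2-c}).
$$
*The first bound does not need the condition on $\nabla g$.*

*(iii) $\int w\,d\mu\le\Lambda n^{-1/2}$.*

*Proof.* See Appendix.

Markov's inequality for a Poisson variable gives $w(\rho)\ge\frac12\exp\{\min(0.45\rho^2,L/2)\}$. Put $\chi(\rho)=\exp[\min\{0.3\rho^2,(\log n)^{2/3}\}]$. Then (iii) implies
$$
\int_{\rho\ge t}\chi\,d\mu\le\Lambda n^{-1/2}e^{-0.15t^2},\qquad 0\le t\le R. \tag{2}
$$
Fix $C_0$ so that the right side is at most $n^{-1/2}$ at $t_0=(C_0\log\log n)^{1/2}$. For any constant $C$ we have $e^{C\rho}\le C'\chi(\rho)$ on the support of $\hat G$. Splitting the integral at $t_0$ therefore gives
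$$
\sqrt n\int e^{C\rho}\,d\mu\preceq1+s. \tag{3}
$$

### 3.2. Harmonic scores and their projection operator

Let $Y_\ell=(Y_{\ell i})_{i\le N_\ell}$ be a $\sigma$-orthonormal basis of the spherical harmonics of degree $\ell$. Then $|Y_\ell(\omega)|^2=N_\ell\asymp(\ell+1)^{D-2}$. Using rising factorials, put
$$
m_\ell=2^\ell(D/2)_\ell\ge2^\ell\ell!,\qquad \Phi_\ell(z)=\sum_{k\ge0}\frac{(z^2/4)^k}{k!\,(\ell+D/2)_k}.
$$
The Funk–Hecke formula (Dai and Xu, 2013, chapter 1) gives $f(x)=e^{-a^2/2}\phi(x)\Phi_0(ar)$ and
$$
\psi_{\rho\omega}(r\xi)=\sum_\ell A_\ell(\rho,r)\,Y_\ell(\omega)\cdot Y_\ell(\xi),\qquad
A_\ell(\rho,r)=e^{(a^2-\rho^2)/2}\,\frac{(\rho r)^\ell\,\Phi_\ell(\rho r)}{m_\ell\,\Phi_0(ar)}.
$$
These expressions are entire in $\rho$.

The function $A_\ell(a,\cdot)$ is the radial part of the score for reweighting the sphere. Its derivative in $\rho$ is the radial part of the score for displacing the sphere. Gram–Schmidt orthogonalization gives orthonormal radial functions $e_{\ell0},e_{\ell1}$ and numbers $b_{\ell0},b_{\ell1}>0$ and $c_\ell$ with
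$$
A_\ell(a,\cdot)=b_{\ell0}e_{\ell0},\qquad \partial_\rho A_\ell(a,\cdot)=c_\ell b_{\ell0}e_{\ell0}+b_{\ell1}e_{\ell1}. \tag{4}
$$
The critical sample sizes, and the distance to them, are
$$
n_\ell=\frac{N_\ell}{b_{\ell1}^4},\qquad \gamma_n(a)=\min_{\ell\ge1}\frac{|\log(n/n_\ell)|}{\log\log n}. \tag{5}
$$
For $j=0,1$, define the vector-valued function $E_{\ell j}(x)=e_{\ell j}(r)Y_\ell(\xi)$, and let $\kappa_{\ell j}(\rho)=\langle e_{\ell j},A_\ell(\rho,\cdot)\rangle$. Then $\langle E_{\ell j},\psi_{\rho\omega}\rangle=\kappa_{\ell j}(\rho)Y_\ell(\omega)$.

**Proposition 3.2.** *The following hold for $j=0,1$ and $\ell\ge0$.*

*(i) $b_{\ell j}=a^\ell m_\ell^{-1/2}e^{O(1+\sqrt\ell)}$, $\ b_{\ell+1,j}/b_{\ell j}\asymp(\ell+1)^{-1/2}$ and $|c_\ell|\le C(\ell+1)$.*

*(ii) $|E_{\ell j}|+|\nabla E_{\ell j}|\le C^{\ell+1}(1+r)^{\ell+4}/\sqrt{\ell!}$.*

*(iii) For $\rho\ge0$, $|\kappa_{\ell j}(\rho)|\le Ce^{C\sqrt\ell}(1+\rho^2)\rho^\ell m_\ell^{-1/2}$. For complex $\rho$ this holds with $|\rho|$ on the right and an extra factor $e^{|\rho|^2}$.*

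*(iv) For $\ell\le L$ and $\rho\ge0$,*
$$
|\kappa_{\ell j}(\rho)-\kappa_{\ell j}(a)-(\rho-a)\kappa'_{\ell j}(a)|\le C\,0.8^\ell(\rho-a)^2w(\rho).
$$

*Proof.* See Appendix.

By (ii), the $E_{\ell j}$ with $\ell\le L$ are tame. By (1), the measure $F_n/\hat f$ has bounded mass on every unit ball. Hence (ii) also gives
$$
|\lambda E_{\ell j}|\le C^{\ell+1}\quad\text{for all }\ell. \tag{6}
$$

Let $\Pi$ be the orthogonal projection on the closed span of the coordinates of all the $E_{\ell j}$. This span contains the constants, and
$$
\Pi\psi_{\rho\omega}=\sum_{\ell,j}\kappa_{\ell j}(\rho)\,Y_\ell(\omega)\cdot E_{\ell j}.
$$
By (4), $(I-\Pi)\psi_{\rho\omega}$ has a double zero at $\rho=a$. Therefore
$$
v_{\rho\omega}=\frac{(I-\Pi)\psi_{\rho\omega}}{(\rho-a)^2}
$$
is entire in $\rho$. Summing the bounds (ii) and (iii), and using the maximum principle for $|\rho|\le5$, we obtain
$$
|v_{\rho\omega}(x)|+|\nabla v_{\rho\omega}(x)|\le C\exp\{\rho^2+C(1+\rho)(1+r)\},\qquad\rho\ge0. \tag{7}
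$$
So the $v_\theta$ with $\rho\le R$ are tame. From (iii) and $m_\ell\ge2^\ell\ell!$ we also have
$$
|\langle\Pi\psi_\theta,\psi_{\theta'}\rangle|\le\sum_{\ell,j}N_\ell\,|\kappa_{\ell j}(\rho)\kappa_{\ell j}(\rho')|\le Ce^{0.6\rho\rho'},\qquad\rho,\rho'\ge4. \tag{8}
$$

### 3.3. Sampling noise

Since $E|WE_{\ell j}|^2\le N_\ell/n$, Proposition 3.1(ii) shows that
$$
|WE_{\ell j}|+|\delta E_{\ell j}|+|\lambda E_{\ell j}|\le\Lambda n^{-1/2},\qquad\ell\le L. \tag{9}
$$

**Proposition 3.3.**

*(i) $\sup_{0\le\rho\le3,\ \omega}\{|W\partial_\rho^2\psi_{\rho\omega}|+|Wv_{\rho\omega}|\}=O_p(n^{-1/2})$.*

*(ii) With probability tending to 1, for every finite positive measure $\nu$ on $\{\rho\le R\}$, the function $V=\int v_\theta\,d\nu$ satisfies*
$$
|WV|\le n^{-1/2}R^C\Big(\|V\|+e^{-R^2}\int d\nu\Big).
$$

*(iii) Let $D\ge3$, and let $\ell\le L$ be deterministic with $\ell\to\infty$. Put $\zeta=\sqrt n\,WE_{\ell1}$ and $q=\zeta\cdot Y_\ell$. Then $\sqrt{N_\ell}\preceq|\zeta|^2/\sup|q|$.*

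*Proof.* See Appendix.

## 4. Proof of Theorem 1

### 4.1. Curvature of the gradient function

Define $Q$ and $\bar Q$ by
$$
u(\rho\omega)=u_0(\omega)+(\rho-a)u_1(\omega)+(\rho-a)^2Q(\rho,\omega),\qquad
\bar Q=n^{-1/2}+\sup_{|\rho-a|\le1,\ \omega}|Q|. \tag{10}
$$
Since $\partial_\rho^2u=-\lambda\partial_\rho^2\psi$, Propositions 3.1(ii) and 3.3(i) give $\bar Q\le\Lambda n^{-1/2}$. Nonnegativity of $u$ at $\rho=a\pm y$ gives
$$
\int|u_1|\,d\sigma\le U/y+y\bar Q,\qquad 0<y\le1. \tag{11}
$$
By (4), the harmonic coefficients of $u_0$ and $u_1$ satisfy
$$
\int u_0Y_\ell\,d\sigma=-b_{\ell0}\lambda E_{\ell0},\qquad
\int(u_1-c_\ell u_0)Y_\ell\,d\sigma=-b_{\ell1}\lambda E_{\ell1}. \tag{12}
$$
Using $u_0\ge0$, and (11) with $y=n^{-1/4}$, we conclude that
$$
b_{\ell0}|\lambda E_{\ell0}|\le\Lambda n^{-1},\qquad b_{\ell1}|\lambda E_{\ell1}|\le\Lambda n^{-3/4},\qquad\ell\le L. \tag{13}
$$

Now consider $-\lambda\Pi\psi_{\rho\omega}$ for complex $|\rho|\le R$. Proposition 3.2 gives $|\kappa_{\ell j}(\rho)|/b_{\ell j}\le n^{o(1)}$ for $\ell\le L$. By (13), these degrees contribute at most $n^{-3/4+o(1)}$. By (6) and $m_L=n^{5+o(1)}$, the remaining degrees contribute at most $n^{-2}$.

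At $\rho=a$ this function has value $u_0$ and derivative $u_1$. Cauchy's estimate and the maximum principle therefore give
$$
\sup(u_0+|u_1|)\le n^{-3/4+o(1)},\qquad |Q(\rho,\omega)+\lambda v_{\rho\omega}|\le n^{-3/4+o(1)}. \tag{14}
$$
Proposition 3.1(ii) now shows that, uniformly for $0\le\rho\le R$,
$$
Q(\rho,\omega)=\delta v_{\rho\omega}-Wv_{\rho\omega}+O(n^{-1/2-c}). \tag{15}
$$

Let $\rho\le3$. The function $\theta'\mapsto\langle v_{\rho\omega},\psi_{\theta'}\rangle$ and its radial derivative vanish on the sphere of radius $a$. By (7), its second derivatives are at most $Ce^{C\rho'}$. Its integral against $\hat G$ is $\delta v_{\rho\omega}$, so $|\delta v_{\rho\omega}|\le C\int e^{C\rho'}d\mu$. Together with (3), (15) and Proposition 3.3(i), this gives
$$
\sqrt n\,\bar Q\preceq1+s. \tag{16}
$$

### 4.2. Only a bounded number of degrees contribute

**Lemma 1.** *We have*
$$
\int u_0(\omega)\,d\hat G\ge U-O_p(N/n),\qquad \int(\rho-a)u_1(\omega)\,d\hat G\ge-O_p(N/n).
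$$

*Proof.* Put
$$
t_{\ell j}=\int(\rho-a)^jY_\ell(\omega)\,d\hat G,\qquad \tau_{\ell j}=b_{\ell j}\,\lambda E_{\ell j}\cdot t_{\ell j}.
$$
For $\ell\le L$, Proposition 3.1(iii) gives $|t_{\ell j}|\le\Lambda n^{-j/4}$.

Expand $u_0$ and $u_1$ using (12). Degrees above $L$ contribute $o(1/n)$, by (6). So do the terms containing $c_\ell$, by (13). Hence
$$
\int u_0\,d\hat G=U-\sum_{\ell=1}^L\tau_{\ell0}+o(1/n),\qquad
\int(\rho-a)u_1\,d\hat G=-\sum_{\ell=0}^L\tau_{\ell1}+o(1/n).
$$
For the indices in these sums $FE_{\ell j}=0$. Propositions 3.2(iv) and 3.1(iii) therefore give
$$
\begin{aligned}
\delta E_{\ell0}&=b_{\ell0}(t_{\ell0}+c_\ell t_{\ell1})+O(0.8^\ell\Lambda n^{-1/2}),\\
\delta E_{\ell1}&=b_{\ell1}t_{\ell1}+O(0.8^\ell\Lambda n^{-1/2}).
\end{aligned}\tag{17}
$$

Let $x_{\ell0}=n^{1/2}b_{\ell0}$ and $x_{\ell1}=n^{1/4}b_{\ell1}$. From (9) and the bound on $t_{\ell j}$ we get $|\tau_{\ell j}|\le\Lambda x_{\ell j}/n$. From (9), (13) and (17) we get $|\tau_{\ell j}|\le\Lambda/(nx_{\ell j})+\Lambda n^{-5/4}$. Thus, for a large constant $C_1$, the indices with $|\log x_{\ell j}|>C_1\log\log n$ contribute $o(1/n)$ in total.

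By Proposition 3.2(i), the other indices form a deterministic set of bounded size, on which $\ell\asymp\log n/\log\log n$. For these, (17) and Proposition 3.1(ii) give
$$
\tau_{\ell j}=(WE_{\ell j}-\delta E_{\ell j})\cdot\delta E_{\ell j}+o(1/n)\le\tfrac14|WE_{\ell j}|^2+o(1/n).
$$
The right side is $O_p(N/n)$. ∎

### 4.3. The upper bound

Let $V=\int_{\rho\le R}v_\theta\,d\mu$. Integrate (10) against $\hat G$ over $\{\rho\le R\}$. The left side is zero by (1). On the right, $u_0\ge0$. By (14), extending the integral of $(\rho-a)u_1$ to all $\rho$ changes it by $o(1/n)$. Lemma 1 and (15) then yield
$$
\delta V\le WV+O_p(N/n). \tag{18}
$$

On the other hand,
$$
\delta V=\|V\|^2+\int_{\rho'>R}\langle V,\psi_{\theta'}\rangle\,d\hat G(\theta').
$$
For $\rho\le R<\rho'\le3\sqrt{\log n}$ we have $\langle v_\theta,\psi_{\theta'}\rangle\ge-C\chi(\rho)\chi(\rho')$. When $\rho\le4$ this follows from (7). When $\rho>4$ it follows from (8) and $\langle\psi_\theta,\psi_{\theta'}\rangle\ge0$. By (2), therefore,
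$$
\delta V\ge\|V\|^2-\Lambda n^{-1}e^{-0.15R^2}=\|V\|^2-o(1/n).
$$
Combining this with (18) and Proposition 3.3(ii) gives
$$
n\|V\|^2\preceq N. \tag{19}
$$

Since $\langle p,\psi_\theta\rangle=(\rho^2-a^2)^2$ has a double zero on the sphere, $\Pi p=0$. Hence $\langle p,V\rangle=\int_{\rho\le R}(\rho^2-a^2)^2d\hat G$. By (2) and (19),
$$
s\le\sqrt n\,\delta p\preceq\sqrt N. \tag{20}
$$
This is the second assertion of part (a).

For the first, $d_K(F,\hat M)^{1/2}$ is the supremum of $\delta g$ over the unit ball of the reproducing kernel Hilbert space of $K$. On that ball, $g$ and each of its partial derivatives are uniformly bounded. Fix $0<\varepsilon<1/2$, put $J=\lceil(\log n)^\varepsilon\rceil$, and let $g_J$ be the part of $g$ in harmonic degrees at most $J$. Then $|g_J|\le CJ^C$. We split $g$ into three pieces.

1. Repeated application of the spherical Laplacian gives $\|g-g_J\|\le C_mJ^{-m}$ for every $m$. So $\delta(g-g_J)=o(n^{-1/2})$ by Proposition 3.1(ii).

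2. For $\ell\le J$ we have $b_{\ell j}\ge n^{-o(1)}$. By (13) and Proposition 3.1(ii), $\delta E_{\ell j}=WE_{\ell j}+O(\Lambda n^{-1/2-c})$. So $\delta\Pi g_J=O_p(J^Cn^{-1/2})$, uniformly in $g$.

3. We have
$$
\delta(I-\Pi)g_J=\langle g_J,V\rangle+\int_{\rho>R}\langle g_J-\Pi g_J,\psi_\theta\rangle\,d\hat G .
$$
Here $|\langle\Pi g_J,\psi_\theta\rangle|$ is at most $Ce^{0.3\rho^2}$ by (8), and at most $(C\rho)^{J+2}$ by Proposition 3.2(iii). It is therefore at most $C\chi(\rho)$. By (2), the integral is $o(n^{-1/2})$.

Now use (19) and let $\varepsilon$ tend to zero. This proves part (a).

### 4.4. The lower bound

We first sharpen the bound on $U$. Let $\rho\omega$ be a support point of $\hat G$, and put $y=\rho-a$. If $|y|\le1/2$, then $u((a+2y)\omega)-2u((a+y)\omega)\ge0$, so (10) gives $u_0(\omega)\le6y^2\bar Q$. If $|y|>1/2$, the same bound follows from (14). Integrating, and using Lemma 1, (16) and (20), we find
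$$
nU\le6s\sqrt n\,\bar Q+O_p(N)\preceq N.
$$
Now take $y=n^{-1/4}\{N/(1+s)\}^{1/2}$ in (11). For $\ell\le L$ this gives
$$
\int|u_1-c_\ell u_0|\,d\sigma\preceq n^{-3/4}\{N(1+s)\}^{1/2}. \tag{21}
$$

Let $D\ge3$, and let $\ell$ attain the minimum in (5). By Proposition 3.2(i), $\ell\sim\log n/(2\log\log n)$, so $N_\ell=N(\log n)^{o(1)}$. Take $\zeta$ and $q$ from Proposition 3.3(iii), and note that $\sup|q|\ge|\zeta|$.

The noise at this degree is either left in the residual or absorbed by the fit:
$$
n^{-1/2}|\zeta|^2=\zeta\cdot\lambda E_{\ell1}+\zeta\cdot\delta E_{\ell1}+o(|\zeta|n^{-1/2}).
$$
By (12) and (17), respectively,
$$
\begin{aligned}
|\zeta\cdot\lambda E_{\ell1}|&\le\sup|q|\;b_{\ell1}^{-1}\int|u_1-c_\ell u_0|\,d\sigma,\\
|\zeta\cdot\delta E_{\ell1}|&\le\sup|q|\;\Big\{b_{\ell1}\int|\rho-a|\,d\hat G+o(n^{-1/2})\Big\}.
\end{aligned}
$$
Also $\int|\rho-a|\,d\hat G\le s^{1/2}n^{-1/4}$. Put $x=n^{1/4}b_{\ell1}$. Dividing by $n^{-1/2}\sup|q|$ and using (21) and Proposition 3.3(iii), we obtain
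$$
\sqrt N\preceq(1+s)^{1/2}\Big(\frac{\sqrt N}{x}+x\Big).
$$
Since $x^4=N_\ell\,n/n_\ell$, the last factor is at most $N^{1/4}(\log n)^{\gamma_n/4+o(1)}$. Therefore
$$
(\log n)^{(D-2-\gamma_n)/2}\preceq1+s. \tag{22}
$$
As $s\le\sqrt n\,\delta p$, this proves part (b) for the moment.

For the two distances, fix a small $\eta>0$. There is a function $g_\eta$ with
$$
Eg_\eta(\theta+Z)=(\rho^2-a^2)^2e^{-\eta\rho^2},
$$
whose Fourier transform is a polynomial times $\exp[-\{1/(4\eta)-1/2\}|t|^2]$. It lies in the Hilbert space of $K$ once $1/(2\eta)-1>h^2/2$. It is also a Schwartz function, so we may integrate by parts once in each coordinate. For either distance, then, $|\delta g_\eta|\le C_\eta\mathcal E_n^{1/2}$.

By the choice of $t_0$,
$$
\sqrt n\,\delta g_\eta\ge e^{-\eta t_0^2}\sqrt n\,\mu\{\rho<t_0\}\ge(\log n)^{-C_0\eta}(s-1).
$$
Since $\eta$ is arbitrarily small, (22) proves the rest of part (b).

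### 4.5. The critical sample sizes

Proposition 3.2(i) gives $\log n_\ell\sim2\ell\log\ell$ and $n_{\ell+1}/n_\ell\asymp\ell^2$. On the scale of $\log n$, consecutive critical sizes are thus $\{2+o(1)\}\log\log n$ apart. This gives the bound on $\gamma_n$ and the statement about logarithmic density.

Finally, $n_\ell=n_\ell(a)$ is continuous in $a$, and $n_\ell(2)/n_\ell(1)=16^{-\ell}e^{O(\sqrt\ell)}$. For large $n$, choose $\ell$ with $n_{\ell-1}(1)<n\le n_\ell(1)$. Then $n_\ell(2)<n$, so $n_\ell(a)=n$ for some $a\in[1,2]$. This proves part (c). ∎

## 5. Application: selecting the number of components

The lower bound does not depend on exact maximization.

**Proposition 5.1.** *Under the sampling model of Section 2, the following holds with probability tending to 1. If $G$ is supported in the convex hull of the data, and its log-likelihood is within $\eta\le(\log n)^D$ of the maximum, then*
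$$
\int|f_G-\hat f|\le C\{(1+\eta)/n\}^{1/2}.
$$

*Proof.* See Appendix.

Both $d_K^{1/2}$ and the Kolmogorov distance are bounded by the $L^1$ distance. So when $D\ge3$ and $\gamma_n\to0$, no such mixture can be root-$n$ consistent in either distance while coming within $(\log n)^{D-2-\varepsilon}$ of the maximal log-likelihood.

Nor does the lower bound require a continuous mixing distribution.

**Theorem 2.** *Let $D\ge3$. There are integers $k_n=O((\log n)^D)$ and mixtures $F^{(n)}\in\mathcal M_{k_n}$, with means of length at most 2, that have the following property. Fix $\varepsilon>0$, and draw $n$ observations from $F^{(n)}$. With probability tending to 1, for all $k\ge k_n$ and every maximum likelihood fit $\hat M_k\in\mathcal M_k$,*
$$
\min\{d_K(F^{(n)},\hat M_k),\ d_K(F_n,\hat M_k)\}\ge\frac{(\log n)^{D-2-\varepsilon}}{n}.
$$

*Proof.* Choose $a$ with $\gamma_n(a)=0$, and suppose first that the data come from $F$. By Carathéodory's theorem, the moments of a compactly supported measure up to order $C\log n$ can be matched using $k_n=O((\log n)^D)$ points of its support.

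Apply this to $\hat G$. The first paragraph of Appendix A.1 shows that $\mathcal M_{k_n}$ contains a mixture whose log-likelihood is within 1 of the maximum. The same is then true of every $\hat M_k$ with $k\ge k_n$. Its means lie in the convex hull of the data, since projecting a mean onto the hull increases the likelihood. Proposition 5.1 gives $d_K(\hat M_k,\hat M)\le C/n$. Also $d_K(F_n,F)=O_p(1/n)$. Theorem 1(b) now gives the conclusion with $F$ in place of $F^{(n)}$.

Apply the same moment matching to the uniform distribution on the sphere. This gives an $F^{(n)}\in\mathcal M_{k_n}$ within $O(n^{-10})$ of $F$ in total variation. The laws of the two samples differ by $O(n^{-9})$, and the conclusion carries over. ∎

In Theorem 2 the model lack of fit is zero, so the whole risk is parameter estimation cost. It exceeds the risk of the empirical distribution by a factor of at least $(\log n)^{D-2-o(1)}$.

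Consider a risk estimate that adjusts $d_K(F_n,\hat M_k)$ by terms of order $1/n$, as the projection traces of Ray and Lindsay (2008) do. It will declare all of these correct models inadequate. That verdict on the risk is right, but enlarging the model does not help.

Changing the estimator does help. The mixtures with means of length at most 2 form a compact convex set for the Hilbertian distance $d_K^{1/2}$. The member closest to $F_n$ is a projection of $F_n$, so it is never further from a true distribution in that set than $F_n$ is.

## 6. Conclusion and future direction

For normal location mixtures with known covariance, maximum likelihood can miss the root-$n$ rate in every dimension from three upwards. This happens for a fixed, compactly supported mixing distribution and a loss as weak as the Gaussian quadratic distance. For spheres, the exponent $D-2$ is exact at the critical sample sizes.

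Three questions are not settled here. The upper bound is proved only for spheres and only in probability, and we do not know whether $D-2$ is the worst exponent over all compactly supported mixing distributions. For $D=3$ and a fixed radius, the lower bound says nothing midway between critical sample sizes. Finally, the argument does not cover estimated covariance matrices.

## Appendix: Proofs of the propositions

### A.1. Proof of Proposition 3.1

**Part (i).** We use the moment-matching argument of Zhang (2009) and Saha and Guntuboyina (2020). Let $B$ and $B'$ be the centred balls of radii $3\sqrt{\log n}$ and $10\sqrt{\log n}$. For $\theta\in B$ and $x\in B'$, the ratio $\phi(x-\theta)/\phi(x)$ lies between $n^{-C}$ and $n^C$. By Cauchy's estimate, its Taylor polynomial in $\theta$ of degree $\lceil C'\log n\rceil$ has relative error at most $n^{-11}$. Suppose that two mixing distributions on $B$ have moments up to that order that agree to within $\exp\{-(\log n)^2\}$. Then their mixture densities have ratio $1+O(n^{-10})$ on $B'$, and each mixture gives mass $O(n^{-10})$ to the complement of $B'$.

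Discretizing the moments gives a net of $e^\Lambda$ such mixtures. Let $H^2(g,f)=\int(\sqrt g-\sqrt f)^2$. Then $E\prod_i(g/f)^{1/2}(X_i)\le e^{-nH^2(g,f)/2}$. The sample lies in $B$ with probability tending to 1. Markov's inequality and a union bound over the net give
$$
\sum_i\log\frac{f_G}{f}(X_i)+\frac n2H^2(f_G,f)\le\Lambda\qquad\text{for all }G\text{ supported in }B. \tag{23}
$$
This applies to $\hat G$, which is supported in the convex hull of the data. So $H^2(\hat f,f)\le\Lambda/n$, and
$$
U=F_n(1-f/\hat f)\le F_n\log(\hat f/f)\le\Lambda/n .
$$

**Part (ii).** Put $\Delta=\hat f-f$, so that
$$
\Delta=2\sqrt f\Big(\sqrt{\hat f}-\sqrt f\Big)+\Big(\sqrt{\hat f}-\sqrt f\Big)^2. \tag{24}
$$
A tame $g$ is at most $n^{o(1)}$ on $B'$. Outside $B'$, both densities are at most $e^{-0.24|x|^2}$. The Cauchy–Schwarz inequality now gives the bound on $\delta g$.

Let $m$ be the signed measure $F_n/\hat f$ minus Lebesgue measure. By (1), $|m|$ has bounded mass on unit balls. Moreover
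$$
\lambda g-(Wg-\delta g)=-\int g\Delta\,dm .
$$
Each derivative of $\Delta$ is bounded by a constant. The Gagliardo–Nirenberg inequality therefore gives, for each unit ball $B_1$ and each $0<\varepsilon<1$,
$$
\sup_{B_1}(|\Delta|+|\nabla\Delta|)\le C_\varepsilon\Big(\int_{B_1}|\Delta|\Big)^{1-\varepsilon}. \tag{25}
$$

Put $\beta=1/\{4(D+1)\}$ and $r_*=(\beta\log n)^{1/2}$. Let $\vartheta$ be a 1-Lipschitz cutoff, equal to 1 for $r\le r_*$ and to 0 for $r\ge r_*+1$. On its support, $|\Delta|+|\nabla\Delta|\le n^{-1/2+o(1)}$ by (25), and $\min(f,\hat f)\ge n^{-\beta}$. So $\vartheta g\Delta/\hat f$ has supremum and Lipschitz constant at most $n^{-1/2+2\beta+o(1)}$.

The expected 1-Wasserstein distance between $F_n$ and $F$ is $O(n^{-1/(D+1)})=O(n^{-4\beta})$, by theorem 1 of Fournier and Guillin (2015). Together with $\int|\Delta|\le\Lambda n^{-1/2}$, this gives
$$
\Big|\int\vartheta g\Delta\,dm\Big|=\big|(F_n-\hat M)(\vartheta g\Delta/\hat f)\big|\le n^{-1/2-2\beta+o(1)}.
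$$

For the outer region, $F\{r\ge r_*-2\}\le n^{-\beta/2+o(1)}$, so (24) gives
$$
\int_{r\ge r_*-2}|\Delta|\le n^{-1/2-\beta/4+o(1)}. \tag{26}
$$
Cover $B'\cap\{r\ge r_*\}$ by $\Lambda$ unit balls and apply (25). The region outside $B'$ is negligible. Thus $\int(1-\vartheta)|g\Delta|\,d|m|\le n^{-1/2-\beta/4+o(1)}$, and we may take $c=\beta/5$.

**Part (iii).** As in Lindsay (1989), we use a nonnegative polynomial that vanishes on the true support. Let $g$ be the polynomial with $Eg(\theta+Z)=(\rho^2-a^2)^2w(\rho)$. Then $Fg=0$ and $\int w\,d\mu\le\delta g$.

The polynomial with mean $\rho^{2k}$ is a Hermite polynomial of degree $2k$, with squared $L^2(\phi)$ norm $4^kk!\,(D/2)_k$. For a polynomial $P$ of degree $m$, hypercontractivity and Mehler's formula (Janson, 1997) give
$$
\|P\|_{L^{2+t}(\phi)}\le(1+t)^{m/2}\|P\|_{L^2(\phi)},\qquad
|P(x)|\le Ct^{-m/2}e^{t|x|^2/2}\|P\|_{L^2(\phi)}
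$$
for $0<t\le1/2$.

The ratio $f/\phi$ has all moments under $\phi$. By Hölder's inequality with a small $t$, the polynomial with mean $(\rho^2-a^2)^2\rho^{2k}$ has norm at most $C\,2.1^kk!$ in both $L^2(\phi)$ and $L^2(F)$. As $0.45\times2.1<1$, both norms of $g$ are bounded.

The degree of $g$ is $2L+4=o(\log n)$, so the second inequality gives the growth bound required in part (ii). Hence $\delta g\le\Lambda n^{-1/2}$. ∎

### A.2. Proof of Proposition 3.2

Put $r_\ell=(D+2\ell)^{1/2}$ and $T_\ell=\Phi_\ell'/\Phi_\ell$. The function $\Phi_\ell$ is the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^{D+2\ell}$. From this and its power series, for $z\ge0$,
$$
\begin{gathered}
1\le\Phi_{\ell+1}\le\Phi_\ell\le e^{z^2/(2r_\ell^2)},\\
T_\ell(z)=\frac{z\,\Phi_{\ell+1}(z)}{r_\ell^2\,\Phi_\ell(z)}\le1,\qquad
0\le T_\ell'(z)\le\frac1{r_\ell^2}+\frac{z^2}{r_\ell^4}.
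\end{gathered}\tag{27}
$$

**Part (i).** Let $\pi_\ell$ be the law of $r$ under $e_{\ell0}^2\,dF$. It is the chi distribution with $D+2\ell$ degrees of freedom, reweighted by $\Phi_\ell(ar)^2/\Phi_0(ar)$. The logarithm of this weight is 4-Lipschitz and vanishes at zero. Its mean under the chi distribution is therefore $e^{O(r_\ell)}$. Since $E|Z|^{2\ell}=m_\ell$, we get $b_{\ell0}^2=a^{2\ell}m_\ell^{-1}e^{O(r_\ell)}$.

The density of $\pi_\ell$ relative to the chi distribution lies between $C^{-1}e^{-4|r-r_\ell|}$ and $Ce^{4|r-r_\ell|}$. So, uniformly in $\ell$, every moment of $r-r_\ell$ is bounded, and the density of $\pi_\ell$ is bounded below on $[r_\ell,r_\ell+1]$.

Put $S(r)=rT_\ell(ar)$. Then
$$
\frac{A_{\ell+1}(a,r)}{A_\ell(a,r)}=T_\ell(ar),\qquad
\frac{\partial_\rho A_\ell(a,r)}{A_\ell(a,r)}=\frac\ell a-a+S(r).
$$
By (27), both $T_\ell(ar)$ and $S'(r)$ are at least $C^{-1}/r_\ell$ on $[r_\ell,r_\ell+1]$. Both are at most $C(1+|r-r_\ell|)^3/r_\ell$ everywhere. Hence
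$$
\frac{b_{\ell+1,0}^2}{b_{\ell0}^2}=E_{\pi_\ell}T_\ell(ar)^2\asymp r_\ell^{-2},\qquad
\frac{b_{\ell1}^2}{b_{\ell0}^2}=\operatorname{var}_{\pi_\ell}S\asymp r_\ell^{-2}.
$$
Finally $c_\ell=\ell/a-a+E_{\pi_\ell}S=O(\ell+1)$.

**Part (ii).** The function $e_{\ell0}$ is a multiple of $r^\ell\Phi_\ell(ar)/\Phi_0(ar)$, and
$$
e_{\ell1}=\frac{b_{\ell0}}{b_{\ell1}}\,(S-E_{\pi_\ell}S)\,e_{\ell0}.
$$
The ratio $\Phi_\ell(ar)/\Phi_0(ar)$ is at most 1 and has a bounded derivative. Also $0\le S\le r$ and $|S'|\le C(1+r)^3$. Thus
$$
|e_{\ell j}(r)|\le Ce^{C\sqrt\ell}(1+r^2)\,r^\ell m_\ell^{-1/2}. \tag{28}
$$
The polynomial $r^\ell Y_\ell(\xi)$ and its gradient are at most $C^{\ell+1}(1+r)^\ell$. The product rule gives (ii).

**Part (iii).** Since $r^\ell Y_\ell(\xi)$ is harmonic, taking expectations at $\theta+Z$ gives
$$
\langle r^\ell,A_\ell(\rho,\cdot)\rangle=\rho^\ell,\qquad
\langle r^{\ell+2},A_\ell(\rho,\cdot)\rangle=(\rho^2+D+2\ell)\rho^\ell .
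$$
For $\rho\ge0$ we have $A_\ell\ge0$, so (iii) follows from (28). For complex $\rho$, use $|A_\ell(\rho,r)|\le e^{|\rho|^2}A_\ell(|\rho|,r)$.

**Part (iv).** For $\rho\le4$, Cauchy's estimate and (iii) bound the remainder by $C^{\ell+1}(\rho-a)^2/\sqrt{\ell!}$. For $\rho>4$, the same bound holds for the constant and linear terms. Both bounds suffice, because $w\ge1$.

It remains to bound $\kappa_{\ell j}(\rho)$ for $\rho>4$. Take $k=\lceil\ell/2\rceil+1$. Then
$$
(1+\rho^2)\rho^\ell\le2\rho^{2k}\le2\,k!\,0.45^{-k}w(\rho).
$$
Stirling's formula gives $m_\ell^{1/2}\ge4^kk!/\{C(\ell+1)^C\}$. Since $(4\times0.45)^{-1/2}<0.8$, part (iii) gives $|\kappa_{\ell j}(\rho)|\le C\,0.8^\ell w(\rho)$. ∎

### A.3. Proof of Proposition 3.3

For a multi-index $\alpha$, let $g_\alpha(x)=x^\alpha/\{\sqrt{\alpha!}\,\Phi_0(ar)\}$, so that $\|g_\alpha\|\le C^{|\alpha|+1}$. Expanding $e^{\theta\cdot x}$ writes $\partial_\rho^2\psi_{\rho\omega}$ as a series in the $g_\alpha$. Its coefficients are at most $\{C(1+\rho)\}^{|\alpha|+2}/\sqrt{\alpha!}$. Since
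$$
v_{\rho\omega}=\int_0^1(1-t)\,(I-\Pi)\,\partial_\rho^2\psi_{\{a+t(\rho-a)\}\omega}\,dt,
$$
the function $v_{\rho\omega}$ has such an expansion in the $(I-\Pi)g_\alpha$. Summing the bound $E|Wg|\le n^{-1/2}\|g\|$ over the terms proves (i).

For (ii), truncate the series at $|\alpha|\le R^3$. The retained terms span a deterministic space of dimension $O(R^{3D})$. On that space, the squared norm of the functional $\sqrt n\,W$ has expectation at most the dimension. For $\rho\le R$, the omitted terms have total norm at most $e^{-R^3}$. The supremum of their contribution to $\sqrt n\,|Wv_\theta|$ has expectation at most $e^{-R^3}$ as well. Markov's inequality proves (ii).

For (iii), the vector $E_{\ell1}(X)$ has mean zero and identity covariance. It is tame, so each of its moments is at most $n^{o(1)}$. Hence $E|\zeta|^2=N_\ell$ and $\operatorname{var}|\zeta|^2\le2N_\ell+o(1)$. Since $N_\ell\to\infty$, we have $|\zeta|^2/N_\ell\to1$ in probability.

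For a fixed integer $m$, Rosenthal's inequality gives $E\int q^{2m}d\sigma\le C_mN_\ell^m$. The function $q^m$ is a spherical polynomial of degree at most $m\ell$. The identity $|Y_k|^2=N_k$ and the Cauchy–Schwarz inequality therefore give $\sup q^{2m}\le C_m\ell^{D-1}\int q^{2m}d\sigma$. Thus
$$
\sup|q|=O_p\big(N_\ell^{1/2}\,\ell^{(D-1)/(2m)}\big)
$$
for every $m$, which proves (iii). ∎

### A.4. Proof of Proposition 5.1

By (1), $F_n(f_G/\hat f)\le1$. Since $(\sqrt z-1)^2\le z-1-\log z$, it follows that
$$
F_n\{(f_G/\hat f)^{1/2}-1\}^2\le\eta/n .
$$
By (23), $H^2(f_G,f)\le\Lambda/n$. So the bounds on $\Delta$ in Appendix A.1, including (26), also hold for $f_G-f$.

Consequently, the function $\vartheta\{(f_G/\hat f)^{1/2}-1\}^2$ has supremum and Lipschitz constant at most $n^{-1+3\beta+o(1)}$. Replacing $F_n$ by $\hat M$ changes its integral by at most $n^{-1-\beta+o(1)}$. Hence
$$
\int_{r\le r_*}\Big(\sqrt{f_G}-\sqrt{\hat f}\Big)^2\le\frac{1+\eta}{n}.
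$$
Apply the Cauchy–Schwarz inequality on $\{r\le r_*\}$, and (26) on its complement. ∎
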